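# Exact and Optimal Isometric Invariance of Local Graph-based Networks on Band-Limited Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that filter an image on a graph and then pool over the nodes are often designed to be invariant to rotations and translations. We determine how far this is possible for band-limited images of arbitrary amplitude. The pixel layout may be aperiodic, and the nonlinearities may vary from node to node. We assume bounded node density, bounded receptive fields with separated pixels, a Lipschitz bound of polynomial growth, and sum pooling.

We prove that every exactly translation invariant feature is a polynomial convolutional feature. Every exactly isometry invariant output, even after a real-analytic classifier, depends only on finitely many moments of the gray-level histogram.

We then find the best approximate invariance. Consider networks of node density $\rho$ whose receptive fields span a bounded number of pixel spacings. Suppose that their Lipschitz constants and inverse pixel spacings are polynomial in $\rho$, and that in noise of a fixed level they detect structure beyond the histogram with inverse-polynomial contrast. The smallest worst-case invariance gap of such networks is $\exp(-\Theta(\rho\log\rho))$ in the plane and $\exp(-\Theta(\rho^{1/(d-1)}\log\rho))$ in dimension $d$. On the square grid it is at least $\exp(-O(\log^2\rho))$.

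## 1 Introduction

Convolutional networks behave predictably when an image is shifted by a whole number of pixels. Their output changes, however, when the scene is rotated or moved by a fraction of a pixel. The usual remedy is to process many transformed copies of the image, at a cost proportional to their number.

Khasanova and Frossard [1] proposed to obtain invariance from the representation instead. Their network, TIGraNet, treats the image as a graph signal, filters it with polynomials of the graph Laplacian, and passes statistics of the responses to a classifier. They prove equivariance under the symmetries of the grid. For other motions they give resolution-dependent estimates for a single linear filter.

Their proposal raises two questions. Can a network on a graph be truly invariant to all isometries? If not, can it approach invariance more cheaply than by processing transformed copies? Neither answer follows from the symmetries of the square grid, since the pixels of a graph may lie anywhere and its weights may change from node to node.

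We answer both questions for band-limited images and for the local networks with sum pooling of Definition 1.

- Exact translation invariance forces a feature to be the integral of a polynomial in finitely many shifts of the image (Theorem 1).
- Exact isometric invariance leaves only the moments $\int f,\int f^2,\dots$ of the gray levels, even if a real-analytic classifier follows the pooling (Theorem 2).
- Under the size and contrast assumptions in the abstract, the optimal planar invariance gap with $\rho$ nodes per unit area is $\exp(-\Theta(\rho\log\rho))$ (Theorems 3 and 4).

The optimum is attained by averaging a polynomial filter over rotated receptive fields. Within this class, therefore, no graph improves on averaging over rotations except in the constant of the exponent. The square grid falls far short of the optimum.

The proofs share one idea. After averaging over weak noise, any such network has a Taylor expansion. Invariance forces the pixel configurations of each separate orientation to form a quadrature rule. Each rule needs a fixed number of nodes per unit area, so the graph can afford only a limited number of orientations.

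## 2 Related work

### 2.1 Invariance in deep learning

Group convolutions [2] are exactly equivariant under lattice symmetries. Harmonic and steerable networks [3], [4] are equivariant in the continuum and are then discretized. Yarotsky [5] proved universality for rigid motions in a limit of vanishing pixel size. The errors caused by sampling and nonlinearities are documented in [6], [7].

The closest positive result is due to Michaeli, Michaeli and Soudry [8], who obtain exact invariance to fractional shifts from polynomial activations and ideal resampling. Theorem 1 is a converse for local networks: no cancellation between layers, channels or irregularly placed nodes can replace polynomiality. Recent rotation invariant designs still hold up to discretization error [9], or are exact in their linear layers only [10].

### 2.2 Graphs and sampling

DeepSphere [11] studies the trade-off between sparsity and equivariance for particular graph Laplacians. Random lattices [12] restore isotropy on average. The closest negative result we know is Svane's theorem [13] that local counting algorithms on a lattice estimate the surface area of binary shapes with an asymptotic bias. We know of no earlier classification or optimal rate that covers both arbitrary layouts and general nonlinearities.

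Our counting arguments adapt the rank bound for cubature formulas [14] and the dimension comparison behind Landau's density theorem [15]. We also use a Müntz-type approximation [16], optimal spherical designs [17], and the completeness of autocorrelations [18].

## 3 Signal processing elements

Let $d\ge2$. We write $B_T$ for the open ball of radius $T$ about the origin of $\mathbb R^d$, and $\langle b\rangle_T$ for the mean of $b$ over $B_T$. The *spectrum* of a function is the support of its Fourier transform. We choose units in which the bandwidth is one.

- An *image* is a real Schwartz function with compact spectrum in $B_1$.
- A *texture* is a real function with compact spectrum in $B_1$ and $\|f\|_\infty\le1$.

For a tuple of points $S$, we write $f(S)$ for the vector of samples. The letters $C,c$ denote positive constants that may change from line to line. We use three standard facts.

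**(F1)** If $f$ has spectrum in $\overline{B_r}$, then $\|\partial_ef\|_p\le r\|f\|_p$ for unit vectors $e$ and $1\le p\le\infty$. This is Bernstein's inequality.

**(F2)** For each $r>0$ there is a real Schwartz function with compact spectrum in $B_r$ whose translates along $(C/r)\mathbb Z^d$ are orthonormal. A dilated tensor product of Meyer scaling functions has this property.

**(F3)** There is $\theta\in(0,1)$ with the following property. Let $F$ be holomorphic with $|F|\le M$ on $|t|\le2$, and let $|F|\le\varepsilon M$ on $[-1,1]$, where $\varepsilon\le1$. Then all Taylor coefficients of $F$ at $0$ have modulus at most $\varepsilon^\theta M$. This follows from the two-constants theorem.

We also use the polarization identity

$$y_1\cdots y_n=\frac1{2^nn!}\sum_{\epsilon\in\{\pm1\}^n}\epsilon_1\cdots\epsilon_n\,(\epsilon_1y_1+\dots+\epsilon_ny_n)^n. \tag{1}$$

Our noise $Z$ is the centered stationary Gaussian field whose spectral measure is the uniform probability measure on $B_{1/2}$. Its law is invariant under all isometries.

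To localize textures and noise we use windows $w_T=1_{B_T}*\chi$, where $\chi$ is a real Schwartz function with $\int\chi=1$ and sufficiently small spectrum. Then $w_T(f+\sigma Z)$ is almost surely an image. The difference $w_T-1_{B_T}$ decays rapidly away from $\partial B_T$, uniformly in $T$.

**Lemma 1.** *Let $S$ consist of at most $k$ points with mutual distances in $[h,R]$, where $h\le1$. The covariance matrix $\Gamma_S$ of $Z(S)$ satisfies*

$$\|\Gamma_S^{-1/2}\|\le Ch^{-k},\qquad |\Gamma_S^{-1/2}f(S)|\le C\quad\text{for every texture } f .$$

*Here $C$ depends only on $d$ and on upper bounds for $R$ and $R/h$.*

*Proof.* We may take $S=(s_1,\dots,s_k)$ with $s_1=0$. For $\alpha\in\mathbb R^k$ put $\|\alpha\|_*=\max_{|\beta|<k}|\sum_i\alpha_is_i^\beta|$. Testing on the Lagrange polynomials

$$\prod_{j\ne i}\frac{(x-s_j)\cdot(s_i-s_j)}{|s_i-s_j|^2}$$

gives $|\alpha|\le Ch^{1-k}\|\alpha\|_*$. Since $R^kh^{1-k}\le C$, Taylor's formula yields

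$$|\alpha\cdot F(S)|\le C\|\alpha\|_*\|F\|_{C^k(B_R)} . \tag{2}$$

By (2), the functions $\xi\mapsto\sum_i\alpha_ie^{\mathrm i\xi\cdot s_i}$ with $\|\alpha\|_*=1$ form a normal family on $\mathbb C^d$. Each has a derivative of order less than $k$ with modulus one at the origin. No limit of them vanishes identically, so their norms in $L^2(B_{1/2})$ are bounded below. This means $\alpha^{\mathsf T}\Gamma_S\alpha\ge c\|\alpha\|_*^2$.

The first claim follows from the bound on $|\alpha|$. The second follows from (2) and (F1). ∎

## 4 Graph-based network

### 4.1 Local layers and pooling

Before pooling, each node of a graph network computes a function of the pixels in its receptive field. We retain only this property.

**Definition 1.** A *network* with parameters $(\rho,h,R,L,q)$, where $0<h\le\min(1,R)$ and $q\ge1$, is a countable family of nodes $v$. Each node has a tuple $S_v$ of distinct pixels in $\mathbb R^d$, whose first entry $x_v$ is its position. It also has a function $\varphi_v:\mathbb R^{|S_v|}\to\mathbb R$ with $\varphi_v(0)=0$. We require that:

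1. every open unit ball contains the positions of at most $\rho$ nodes;
2. the mutual distances within each $S_v$ lie in $[h,R]$;
3. $|\varphi_v(y)-\varphi_v(y')|\le L(1+|y|+|y'|)^{q-1}|y-y'|$.

The *feature* computed by the network is

$$\Phi(f)=\frac1\rho\sum_v\varphi_v(f(S_v)).$$

Every receptive field has at most $k=\lfloor(2R/h+1)^d\rfloor$ pixels. The admissible pairs $(\varphi_v,S_v-x_v)$ form a compact space $\mathcal K$, with locally uniform convergence for $\varphi_v$.

The definition includes convolutional, steerable and message-passing networks of any finite depth and width, with local filters, bounded weights, and Lipschitz or polynomial activations. In particular, it includes the spectral convolutions of [1] followed by the sums of absolute values and squares that underlie their statistical layer. The graph may be infinite, so border effects play no role.

### 4.2 Averaging over noise

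For $0<\sigma\le1$ put $\tilde\varphi_v(y)=\mathbb E\,\varphi_v(y+\sigma Z(S_v))$. Shifting the Gaussian density and applying the Cauchy–Schwarz inequality shows that $\tilde\varphi_v$ is entire, with

$$|\tilde\varphi_v(y)|\le CL\exp\big(|\Gamma_{S_v}^{-1/2}y|^2/(2\sigma^2)\big),\qquad y\in\mathbb C^{|S_v|}. \tag{3}$$

By Lemma 1, $|\tilde\varphi_v(y)|\le CL$ when $\|y\|_\infty\le2h^k$, with $C$ now depending on $\sigma$. The Taylor term of degree $n\ge1$ is a symmetric $n$-linear form, with one coefficient for each $n$-tuple of pixels of $S_v$. By Cauchy's estimates, the absolute values of these coefficients sum to at most $L(Ch^{-k})^n$.

We write such a tuple as $(x+Rz_1,\dots,x+Rz_n)$ with $z_1=0$. We call $x$ its *base* and $z=(z_2,\dots,z_n)$ its *shape*. Each $|z_j|$ is either zero or in $[h/R,1]$.

## 5 Invariance of graph features

### 5.1 Exact invariance

A functional $F$ is *invariant* under a motion $g$ if $F(f\circ g)=F(f)$ for every image $f$.

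#### 5.1.1 Translation

**Theorem 1.** *Suppose that the feature of a network is invariant under all translations. Then there are points $t_1,\dots,t_r$ and a polynomial $P$ with $P(0)=0$ and $\deg P\le C_d(k\rho)^{1/d}$ such that*

$$\Phi(f)=\int P\big(f(x+t_1),\dots,f(x+t_r)\big)\,dx$$

*for every image $f$. Conversely, every functional of this form is the feature of some network.*

*Proof of Theorem 1.* For the converse, the integrand has spectrum in $B_{\deg P}$. By Poisson summation, its integral is a constant multiple of its sum over a sufficiently fine lattice. We turn to the direct statement.

**Smoothing.** Put

$$\Psi(f)=\frac1\rho\sum_v\big[\tilde\varphi_v(f(S_v))-\tilde\varphi_v(0)\big].$$

By dominated convergence,

$$\Psi(f)=\lim_{T\to\infty}\mathbb E\big[\Phi(f+\sigma w_TZ)-\Phi(\sigma w_TZ)\big].$$

The same limit results if the windows are translated by a fixed vector. Since $Z$ is stationary, $\Psi$ is translation invariant. Moreover, $\Psi(f)\to\Phi(f)$ as $\sigma\to0$.

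The function $t\mapsto\Psi(tf)$ is entire. Hence each Taylor form

$$\Psi_n(f_1,\dots,f_n)=\sum_{x,z}c_n(x,z)\prod_{j=1}^nf_j(x+Rz_j)$$

is invariant under simultaneous translation of its arguments. The coefficients $c_n$ are bounded, and boundedly many tuples are based in each unit ball.

**Separating the shapes.** The invariance extends by linearity to complex arguments. By dominated convergence it extends to $f_j=e^{\mathrm i\xi_j\cdot x}$ with $|\xi_j|<1$ for $j\ge2$.

Let $b$ be a Schwartz function with spectrum in a small ball about a point $\omega\in B_n$. Take the $\xi_j$ near $\omega/n$ and put $f_1=b\,e^{-\mathrm i(\xi_2+\dots+\xi_n)\cdot x}$, which has spectrum in $B_1$. We find that

$$\sum_{x,z}c_n(x,z)\,b(x)\,e^{\mathrm iR\,\xi\cdot z} \tag{4}$$

does not change when $b$ is translated. Expression (4) is entire in $\xi=(\xi_2,\dots,\xi_n)$, so this holds for all $\xi$. By a partition of unity it holds for every Schwartz $b$ with compact spectrum in $B_n$.

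Now (4) is the Fourier transform of a finite atomic measure in $z$. Each atom $\sum_xc_n(x,z)b(x)$ is therefore unchanged when $b$ is translated, and so vanishes when $b$ is a derivative. Every $b$ of our class with $\int b=0$ is a sum of derivatives of functions of the same class. Consequently there are numbers $m_z$ such that

$$\sum_xc_n(x,z)\,b(x)=m_z\int b . \tag{5}$$

Applying (5) to $b=\prod_jf(\cdot+Rz_j)$ gives

$$\Psi_n(f,\dots,f)=\sum_zm_z\int\prod_jf(x+Rz_j)\,dx . \tag{6}$$

**Counting.** Suppose $m_z\ne0$. Apply (F2) with $r=n/2$, and let $u_i$ be the orthonormal translates centered in $B_{T/2}$. For large $T$ there are at least $c_dn^dT^d$ of them.

By (5), the matrix $\sum_xc_n(x,z)u_i(x)u_{i'}(x)$ is $m_z$ times the identity. The terms with $x\notin B_T$ contribute a matrix whose norm tends to zero. Every remaining term has rank at most one. Hence, for all large $T$, the shape $z$ occurs in the graph at no fewer than $c_dn^dT^d$ bases in $B_T$.

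This ball contains at most $C_dk\rho T^d$ pixels, so $n\le C_d(k\rho)^{1/d}$. It is the base region of at most $C_dk^n\rho T^d$ tuples, so only finitely many shapes occur this often. These shapes depend on the graph and not on $\sigma$.

Thus $\Psi$ lies in a fixed finite-dimensional space of functionals of the required form. So does its limit $\Phi$. ∎

#### 5.1.2 General isometric transformations

A classifier might conceivably combine non-invariant features into an invariant output. The next theorem covers this possibility for analytic classifiers, such as fully connected layers with tanh, GELU or softmax.

**Theorem 2.** *Let $\Phi=(\Phi_1,\dots,\Phi_r)$ be features of networks, and let $H:\mathbb R^r\to\mathbb R$ be real-analytic. If $H\circ\Phi$ is invariant under all isometries, then $H(\Phi(f))$ is a function of finitely many moments $\int f,\int f^2,\dots,\int f^n$. A single feature that is invariant under all isometries has the form $\int P(f(x))\,dx$, with $P$ a polynomial.*

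*Proof of Theorem 2.*

**Reduction to a recurrent graph.** Merge the networks into one with vector-valued $\varphi_v$, and view it as a counting measure on $\mathbb R^d\times\mathcal K$. Its translates have compact closure in the vague topology. Every network in this closure has the same output $H\circ\Phi$.

By Birkhoff's recurrence theorem we may therefore assume that the network is uniformly recurrent. For each unit vector $e$ there are then $t_i\to\infty$ with $t_i/|t_i|\to e$ such that $\Phi(u(\cdot-t_i))\to\Phi(u)$ for every image $u$.

On bounded sets, $|\varphi_v(y+y')-\varphi_v(y)-\varphi_v(y')|\le C\min(|y|,|y'|)$. It follows that

$$\Phi\big(f+u(\cdot-t_i)\big)\to\Phi(f)+\Phi(u). \tag{7}$$

The closure $\Sigma$ of the range of $\Phi$ is thus an additive semigroup.

We claim that $\Sigma$ has an interior point in its linear span $E$. The curves $t\mapsto\Phi(tu)$ are locally Lipschitz and start at zero, so their derivatives span $E$. Choose $\dim E$ curves and parameter values with independent derivatives. The map $(\tau_j)\mapsto\sum_j\Phi(\tau_ju_j)$ is continuous and has an invertible derivative at one point. By Brouwer's theorem its image contains an open set.

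**Translations.** Fix $a\in\mathbb R^d$ and take $e\perp a$. There are rotations $U_i\to I$ with $U_it_i-t_i\to a$. In the limit they fix $f$ and translate the distant copy of $u$ in (7) by $a$. Rotation invariance therefore gives

$$H\big(s+\Phi(u(\cdot-a))\big)=H\big(s+\Phi(u)\big)$$

for all $s\in\Sigma$. By analyticity this holds for all $s\in E$.

Hence $\Phi(u(\cdot-a))-\Phi(u)$ is a period of $H|_E$. By continuity in $a$, it lies in the largest subspace $V$ of periods. Project $\Phi$ onto $E\cap V^\perp$, and rename this space $E$. The output is unchanged, $\Phi$ is now translation invariant, and $H|_E$ has no line of periods.

**Rotations.** Fix $U\in O(d)$, and let $E'$ be the span of the pairs $(\Phi(f),\Phi(f\circ U))$. These pairs are translation invariant features, so the semigroup argument applies to them. It gives $H(s)=H(s')$ for all $(s,s')\in E'$.

The space $E'$ projects onto $E$ in each factor. If $(0,s')\in E'$, the line through $s'$ consists of periods, so $s'=0$. Thus $E'$ is the graph of a linear map. The rotated copies of each component of $\Phi$ therefore span a finite-dimensional space.

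By Theorem 1, the degree-$n$ part of each component has the form (6) with finitely many shapes. After symmetrizing in the $n$ arguments, the coefficients $m_z$ are unique, because plane waves recover $\sum_zm_ze^{\mathrm iR\xi\cdot z}$ for small $\xi$.

All rotations of the shapes with $m_z\ne0$ must then lie in one finite set. A nonzero shape has an infinite orbit, so only $z=0$ occurs. This proves the first claim. The same last argument applies directly to a single invariant feature. ∎

### 5.2 Quasi-invariance

#### 5.2.1 Gap and contrast

Histogram moments are exactly invariant. A lower bound must therefore assume that the network detects something else.

**Definition 2.** The *invariance gap* of a network is

$$\delta(\Phi)=\sup_{f,g}\frac{|\Phi(f\circ g)-\Phi(f)|}{\int(|f|+|f|^q)},$$

where $f$ ranges over nonzero images and $g$ over isometries. Its mean response to a texture in noise of level $\sigma$ is

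$$A_T(f)=\frac1{\rho|B_T|}\sum_{x_v\in B_T}\tilde\varphi_v(f(S_v)).$$

Its *contrast* is

$$s_\sigma(\Phi)=\inf_\psi\,\sup_f\,\limsup_{T\to\infty}\big|A_T(f)-\langle\psi(f)\rangle_T\big|,$$

where $\psi$ ranges over continuous functions and $f$ over textures.

For example, if two textures have the same histogram and their limiting mean responses differ by $s$, then $s_\sigma\ge s/2$.

#### 5.2.2 Lower bound

**Theorem 3.** *Fix $d\ge2$, $q,Q\ge1$, $a\ge2$ and $\sigma\in(0,1]$. There are $C,\rho_0$ such that every network with*

$$\rho\ge\rho_0,\qquad R\le Qh,\qquad h\ge\rho^{-a},\qquad L\le\rho^a,\qquad s_\sigma(\Phi)\ge\rho^{-a}$$

*satisfies*

$$\delta(\Phi)\ge\exp\big(-C\rho^{1/(d-1)}\log\rho\big).$$

*If in addition all pixels lie on the grid $h\mathbb Z^d$ and $h\le a\rho^{-1/d}$, then $\delta(\Phi)\ge\exp(-C\log^2\rho)$.*

*Proof of Theorem 3.* Enlarge $R$ to $Qh$ and divide $\Phi$ by $\rho^a$. We may then take $L=1$ and $s_\sigma\ge\rho^{-2a}$. Constants depend only on the fixed parameters.

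Let $N$ be an integer with $\log\rho\le N\le\rho^2$, to be chosen in Step 4. Assume that $\delta(\Phi)\le\delta_0:=\rho^{-C_0N}$, where the constant $C_0$ is chosen in Step 2. We will show that $s_\sigma<\rho^{-2a}$, a contradiction.

**Step 1: Comparison with an isotropic average.** Let $A_T^g$ be the mean response of the network moved by an isometry $g$. Condition 3, the decay of $w_T-1_{B_T}$ and the invariance of the law of $Z$ give

$$\mathbb E\,\Phi\big((w_T(f+\sigma Z))\circ g\big)=|B_T|\,A_T^g(f)+O(T^{d-1}).$$

This is uniform in $g$ and in textures with spectrum in a fixed compact subset of $B_1$. Hence $|A_T^g(f)-A_T(f)|\le C\delta_0$ for large $T$.

Take a weak limit, as $T'\to\infty$ along a subsequence, of the measures on $\mathcal K$ that give mass $(\rho|B_{T'}|)^{-1}$ to each node in $B_{T'}$. Let $\mu$ be the average of this limit over $O(d)$. Its mass is at most $C$.

Average $A_T^g$ over $g=U(\cdot-t)$, with $U$ uniform in $O(d)$ and $t$ uniform in $B_{T'}$. As $T'\to\infty$, the average converges to

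$$\bar A_T(f)=\Big\langle\int\tilde\varphi\big(f(\cdot+S)\big)\,d\mu(\varphi,S)\Big\rangle_T .$$

Therefore, with the same uniformity,

$$|A_T(f)-\bar A_T(f)|\le C\delta_0\qquad\text{for large }T. \tag{8}$$

**Step 2: Testing against polynomials in the shape.** Put $n_0=\lceil3a\log_2\rho\rceil$ and $W=(Ch^{-k})^{n_0}$ with $C$ large. Note that $W\le\exp(C\log^2\rho)$. Fix $1\le n\le n_0$.

The $n$-th Taylor form of $A_T$ is $\int\prod_jf_j(x+Rz_j)\,d\nu(x,z)$, where $\nu$ is a signed measure on the tuples belonging to nodes in $B_T$. Up to an error $O(W/T)\prod_j\|f_j\|_\infty$, that of $\bar A_T$ is

$$\Big\langle\int\prod_jf_j(\cdot+Rz_j)\,dm_n(z)\Big\rangle_T .$$

Here $m_n$ is an $O(d)$-invariant signed measure on shapes, independent of $T$. Both $\nu$ and $m_n$ have total variation at most $W$.

Apply (F3) to $t\mapsto(A_T-\bar A_T)(th^kf)$, using (3) and (8), and then polarize. For large $T$, the two forms differ by at most $W\delta_0^\theta$ on complex arguments of modulus at most one with spectrum in $\overline{B_{1/2}}$.

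For $b$ with $\|b\|_\infty\le1$ and spectrum in $\overline{B_{1/4}}$, put

$$\mathcal E_b(G)=\int b(x)G(z)\,d\nu-\langle b\rangle_T\,m_n(G).$$

Use the plane waves of (4), with all coordinates of $\xi$ at most $1/(4nd)$ in absolute value. Then $|\mathcal E_b(e^{\mathrm itR\xi\cdot z})|$ is at most $W\delta_0^\theta$ for $t\in[-1,1]$. It is at most $CW$ for complex $|t|\le2$. By (F3) and (1), each monomial $G$ of degree $j$ satisfies

$$|\mathcal E_b(G)|\le C\,(4ndj/R)^j\,W\delta_0^{\theta^2}.$$

Let $\|G\|$ denote the maximum of $|G|$ on $\{|z_j|\le1\text{ for all }j\}$. If $G$ is a polynomial of degree at most $3N$, its homogeneous parts have norm at most $C^N\|G\|$, by the one-variable coefficient bound along lines. By polarization, the absolute values of its coefficients sum to at most $(Cn)^{3N}\|G\|$.

All these losses total at most $\rho^{CN}$. We can therefore fix $C_0$, independently of $N$, so that

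$$|\mathcal E_b(G)|\le\rho^{-N}\|b\|_\infty\|G\|\qquad(\deg G\le3N). \tag{9}$$

**Step 3: A sparse graph supports few angular frequencies.** Fix $j\in\{2,\dots,n\}$. Apply (F2) with $r=1/8$, and let $u_1,\dots,u_I$ be the orthonormal translates centered in $B_T$. Then $I\asymp T^d$. Let $Y_\alpha$ be a real basis of the homogeneous harmonic polynomials of degrees $1,\dots,N$, orthonormal for the probability measure on the unit sphere.

To each $(x,z)$ in the support of $\nu$ attach the vector $(Y_\alpha(z_j)u_i(x))_{\alpha,i}$. It depends on only two pixels of one receptive field. There are thus at most $C\rho I$ such vectors, with $C$ independent of $n$ and $N$. Let $\Pi$ be the orthogonal projection onto their common orthogonal complement, and put

$$b_{\alpha\beta}(x)=\sum_{i,i'}\Pi_{\alpha i,\beta i'}\,u_i(x)u_{i'}(x).$$

These functions have spectrum in $B_{1/4}$ and satisfy $|b_{\alpha\beta}|\le\sum_iu_i^2\le C$. By construction,

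$$\sum_\beta b_{\alpha\beta}(x)\,Y_\beta(z_j)=0\qquad\text{on the support of }\nu. \tag{10}$$

The diagonal entries of $\Pi$ lie in $[0,1]$, and the trace of the complementary projection is at most $C\rho I$. Hence all but $2C\rho$ indices $\alpha$ satisfy

$$\int b_{\alpha\alpha}=\sum_i\Pi_{\alpha i,\alpha i}\ge I/2 .$$

For these indices $\langle b_{\alpha\alpha}\rangle_T\ge c$, since $\sum_iu_i^2$ has mass $O(T^{d-1})$ outside $B_T$.

Call a degree *good* if it is the degree of such an index. The harmonic polynomials of degree $\ell$ have dimension at least $c\ell^{d-2}$. Consequently at most $J=\lceil C\rho^{1/(d-1)}\rceil$ degrees fail to be good, whatever the value of $N$.

Let $G$ be an $O(d)$-invariant polynomial of degree at most $N$, and let $Y_\alpha$ have degree $\ell$. By the invariance of $m_n$, the integral $m_n(G\,Y_\alpha(z_j)Y_\beta(z_j))$ vanishes for $\beta\ne\alpha$. For $\beta=\alpha$ it equals $m_n(G|z_j|^{2\ell})$. Multiply (10) by $G\,Y_\alpha(z_j)$, integrate against $\nu$, and use (9). This gives

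$$\big|m_n(G\,|z_j|^{2\ell})\big|\le CN^C\rho^{-N}\|G\|\qquad\text{for every good }\ell. \tag{11}$$

**Step 4: Recovering the missing degrees.** Choose an integer $B$ such that $e(B+1)(1-Q^{-2})^B\le1/2$. Put $M=BJ$ and $N=M+J$. The first $M$ good degrees satisfy $i\le\ell_i\le i+J$.

For $0<t\le1$, let $p(t)$ be $(-1)^M\ell_1\cdots\ell_M$ times the divided difference of $\ell\mapsto t^\ell$ at $0,\ell_1,\dots,\ell_M$. The explicit formula for divided differences gives

$$p(t)=1+\sum_{i=1}^M\gamma_it^{\ell_i},\qquad\sum_i|\gamma_i|\le\binom NJ\sum_i\binom Mi\le4^N .$$

By the Hermite–Genocchi formula, the modulus of this divided difference decreases when its nodes increase. Comparison with the nodes $0,1,\dots,M$ yields

$$|p(t)|\le\binom NJ(1-t)^M\le2^{-J}\qquad(Q^{-2}\le t\le1).$$

On the support of $m_n$, either $z_j=0$ or $|z_j|^2\in[Q^{-2},1]$. Suppose that $G$ is as in (11) and also vanishes on $\{z_j=0\}$. Writing $G=G\,p(|z_j|^2)-\sum_i\gamma_iG|z_j|^{2\ell_i}$, we obtain

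$$|m_n(G)|\le\big(W2^{-J}+CN^C(4/\rho)^N\big)\|G\|\le\rho^{-4a}\|G\| \tag{12}$$

for large $\rho$. Averaging $G$ over $O(d)$ preserves its integral and its vanishing on $\{z_j=0\}$, and does not increase its norm. Hence (12) holds without assuming that $G$ is invariant.

**Step 5: Only the histogram remains.** Let $f$ be a texture and fix $x$. We have $\prod_{j=1}^nf(x+Rz_j)-f(x)^n=\sum_{j=2}^nG_j(z)$, where

$$G_j(z)=f(x)^{j-1}\big(f(x+Rz_j)-f(x)\big)\prod_{i>j}f(x+Rz_i).$$

The Taylor polynomial of $G_j$ of degree $N$ vanishes on $\{z_j=0\}$. By (F1), it differs from $G_j$ by at most $2(nR)^{N+1}/(N+1)!$. For large $\rho$ this is less than $\rho^{-4a}/W$. Thus (12) gives

$$\Big|\int\prod_jf(x+Rz_j)\,dm_n-m_n(1)f(x)^n\Big|\le4n\rho^{-4a}.$$

By (3) and the second bound of Lemma 1, $t\mapsto\tilde\varphi(tf(x+S))$ is bounded by $C$ on $|t|\le2$. The Taylor terms of degree above $n_0$ therefore total at most $C2^{-n_0}\le C\rho^{-3a}$.

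Put $\psi(t)=\int\tilde\varphi(0)\,d\mu+\sum_{n=1}^{n_0}m_n(1)t^n$. Together with (8), these estimates give

$$\limsup_{T\to\infty}|A_T(f)-\langle\psi(f)\rangle_T|\le C\rho^{-3a}$$

for every texture. This contradicts $s_\sigma\ge\rho^{-2a}$. Hence $\delta(\Phi)>\rho^{-C_0N}$ with $N\le C\rho^{1/(d-1)}$.

**The square grid.** Here $R\le C\rho^{-1/d}$, so the Taylor estimate of Step 5 already holds with $N=\lceil C\log\rho\rceil$. We replace Steps 3 and 4 as follows.

On the support of $\nu$, the vector $z_j$ lies in the finite set $X=Q^{-1}\mathbb Z^d\cap\overline{B_1}$. The polynomial $\prod_{i\in\mathbb Z,\,|i|\le Q}(Qy_1-i)^2$ in $y\in\mathbb R^d$ vanishes on $X$ and has positive mean on every sphere about the origin. Multiply it by an interpolating polynomial in $|y|^2$. We obtain a fixed polynomial $p_0$ that vanishes on $X$ and has mean one on each such sphere that meets $X\setminus\{0\}$.

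For invariant $G$ of degree at most $N$ vanishing on $\{z_j=0\}$, we then have

$$m_n(G)=m_n\big(G\,p_0(z_j)\big)=-\mathcal E_1\big(G\,p_0(z_j)\big).$$

So (9) implies $|m_n(G)|\le\rho^{-4a}\|G\|$, and Step 5 applies. We conclude that $\delta(\Phi)>\rho^{-C_0N}\ge\exp(-C\log^2\rho)$. ∎

#### 5.2.3 Optimal graphs

Let $S$ be a tuple with first point $0$ and mutual distances in $[h,R]$. Let $P$ be a polynomial of degree at most $q$ with $P(0)=0$, and let $\|P\|_1$ be the sum of the absolute values of its coefficients. The functional

$$\Phi_\infty(f)=\int_{O(d)}\int P\big(f(x+US)\big)\,dx\,dU$$

is invariant under all isometries.

**Theorem 4.** *Suppose that $d=2$, or that $S$ has two points. For every integer $D\ge3$ there is a network whose receptive fields are congruent to $S$, with $\rho\le C_{d,q}D^{d-1}$ and $L\le C_{d,q}\|P\|_1$, such that*

$$|\Phi(f)-\Phi_\infty(f)|\le2\|P\|_1\frac{(qR)^D}{D!}\int(|f|+|f|^q).$$

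*In particular $\delta(\Phi)\le4\|P\|_1(qR)^D/D!$. Moreover:*

1. *For $S=(0,he_1)$ and $P(y)=(y_2-y_1)^2/h^2$, the contrast is at least $1/(32d)$ at every noise level.*
2. *In the plane, any two images that are not related by an isometry are distinguished by $\Phi_\infty$ for some $P$ and some $S$ of diameter at most one.*

*Proof of Theorem 4.* If $d=2$, let $U_1,\dots,U_K$ be the dihedral group of order $K=2D$. Averaging over it agrees with averaging over $O(2)$ on polynomials of degree less than $D$ in the matrix entries.

For $d\ge3$ we use the theorem of [17]: there are $K\le C_dD^{d-1}$ points on the unit sphere whose mean agrees with the spherical mean on all polynomials of degree less than $D$. Choose the $U_j$ to carry the direction of $S$ to these points.

Take arbitrary offsets $t_j$. Place nodes at the points $x\in t_j+q^{-1}\mathbb Z^d$, with receptive fields $x+U_jS$. Set $\rho=C_{d,q}K$ and $\varphi_v=\rho q^{-d}K^{-1}P$. Poisson summation gives

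$$\Phi(f)=\frac1K\sum_j\int P\big(f(x+U_jS)\big)\,dx .$$

For a monomial of degree $n$, consider $t\mapsto\int\prod_{i=1}^nf(x+tUs_i)\,dx$ with $s_i\in S$. Its Taylor coefficient of order $r$ is a polynomial of degree $r$ in the vectors $Us_i$. The finite average and the Haar average therefore agree for $r<D$.

By (F1) and Hölder's inequality, the derivative of order $D$ is at most $(nR)^D\int|f|^n$ in absolute value. Taylor's formula gives the stated estimate.

**Contrast.** The textures $\cos(\omega x_1)$ with $\omega=1/2$ and $\omega=1/4$ have the same histogram. Put $\tau_j=e_1\cdot U_je_1$. Up to a common contribution from the noise, their limiting mean responses are

$$\frac1K\sum_j\frac{1-\cos(\omega h\tau_j)}{h^2}.$$

We have $\cos(t/2)-\cos t\ge t^2/4$ for $|t|\le1/2$, and the mean of $\tau_j^2$ is $1/d$. The two responses thus differ by at least $1/(16d)$.

**Separation.** Suppose that $f$ and $f'$ give the same values for all $P$ and $S$, and take for $P$ the product of all samples. The $O(2)$-averaged autocorrelations of $f$ and $f'$ agree on an open set. By analyticity they agree everywhere. Hence the Haar means of the products $\prod_i\hat f(U\xi_i)$ with $\sum_i\xi_i=0$ agree with those for $f'$.

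This family of bounded functions of $U$ is closed under multiplication and conjugation. The joint laws of the products, indexed by a countable dense set of frequency tuples, therefore agree for $f$ and $f'$. So do the supports of these laws, which are continuous images of $O(2)$.

It follows that, for some $U$, the images $f$ and $f'\circ U$ have the same autocorrelations of all orders. Real integrable functions with this property are translates of each other [18]. ∎

#### 5.2.4 Discussion

**Sharpness.** Take the two-pixel example of Theorem 4 with $D\asymp\rho^{1/(d-1)}$, and with either $h=1$ or $h\asymp\rho^{-1/d}$. It satisfies the assumptions of Theorem 3 for $q\ge2$, and its gap is at most $\exp(-c\rho^{1/(d-1)}\log\rho)$. The first bound of Theorem 3 is therefore optimal up to the constant in the exponent.

**The layout.** When $R\le c\rho^{-1/d}$, the offsets $t_j$ can be placed on a subgrid of spacing at least $3R$. The pixels are then evenly spread, and the graph consists of small disjoint patches with different orientations. In the plane, a fixed polynomial filter on $3\times3$ patches thus reaches the gap $\exp(-c\rho\log\rho)$. On a square grid of comparable density, Theorem 3 rules out anything below $\exp(-C\log^2\rho)$.

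**The noise.** Removing the noise changes the contrast by at most $CL\sigma$. Theorem 3 therefore also applies to networks with bounded $L$ whose noiseless contrast is bounded below. The constants then depend on these two bounds.

**TIGraNet.** The sum of absolute filter responses is even and positively homogeneous of degree one. By Theorem 1, it is invariant under all translations only if it vanishes. By Theorem 2, the sum of squared responses is invariant under all isometries only if it is a multiple of $\int f^2$.

The dynamic pooling of [1] keeps a fixed number of nodes and falls outside Definition 1, but it has a simpler obstruction. Near an image for which the selection is stable, the output depends only on the samples on a finite set $X$. Translation invariance makes it depend only on the samples on $X+t$ for small $t$ as well. We can choose $X+t$ disjoint from $X$, and images can interpolate arbitrary values on finite sets. The output is then locally constant.

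## 6 Conclusion

For local networks with sum pooling on band-limited images, no choice of graph gives exact isometric invariance together with sensitivity to spatial structure. Under the assumptions of Theorem 3, the best gap is $\exp(-\Theta(\rho^{1/(d-1)}\log\rho))$. Irregular graphs can be far more invariant than the square grid, and averaging over rotated receptive fields attains the optimal order.

Our lower bounds concern the worst case over images of all amplitudes. They do not cover global attention, and Theorem 2 does not cover non-analytic classifiers after pooling. The constant in the exponent remains open.
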